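# Normality and Second-Order Conditions in the Control of Nonmonotone Semilinear Elliptic Equations without an Inactive Set

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider box-constrained tracking problems with a Tikhonov term for semilinear elliptic equations, in dimension two or three, whose linearization may have a kernel. Vexler proved normal first-order conditions and no-gap second-order conditions when the inactive set has positive measure. We drop this hypothesis. For nonlinearities of class $C^2$, every local solution satisfies the normal optimality system, or else it is bang-bang and satisfies an explicit second-order inequality. This inequality contains a surface integral over the switching set and does not involve the cost. For finite bounds and under a nonconcentration condition, its strict version makes the pair an isolated admissible pair, so the alternative is then sharp up to the difference between $\ge$ and $>$. Normal pairs admit no-gap conditions without any structural assumption. For controls on the whole domain and finite bounds with a fixed midpoint, all local solutions are normal unless the half-width of the bounds lies in an $\mathcal H^{1/2}$-null set.

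## 1. Introduction

This paper concerns optimality conditions for the problem

$$\text{Minimize } J(q,u)=\frac12\|u-u_d\|_{L^2(\Omega)}^2+\frac\alpha2\|q\|_{L^2(\omega)}^2 \tag{1.1a}$$

subject to

$$-\Delta u+d(x,u)=q\chi_\omega\ \text{ in }\Omega,\qquad u=0\ \text{ on }\partial\Omega, \tag{1.1b}$$

and

$$q\in Q_{\rm ad}:=\{q\in L^2(\omega): q_a\le q\le q_b\text{ a.e.}\}. \tag{1.1c}$$

The function $d(x,\cdot)$ need not be monotone. A control may therefore have several states or none, and the linearized operator need not be invertible.

Normal optimality systems for such problems were obtained under various additional hypotheses by Bonnans and Casas [4], Casas, Kavian, and Puel [5], and Fursikov [9]. The closest result is due to Vexler [13, Theorems 5.3 and 7.1]. He proves normality and a second-order necessary condition at local solutions whose inactive set $\{q_a<\bar q<q_b\}$ has positive measure. He also exhibits an optimal bang-bang control with no normal multiplier [13, Remark 5.5]. This leaves open which pairs can be optimal without being normal.

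Two other lines of work are relevant. The first is abstract optimization theory. Vexler's hypothesis implies the Robinson–Zowe–Kurcyusz constraint qualification [17], under which G. Wachsmuth [16] proved no-gap conditions for box constraints combined with finitely many nonlinear constraints. Without a qualification, one has second-order conditions of Fritz John type [1, 2]. Example 5.4 shows that these conditions, tested on critical directions in $L^2$, do not decide optimality in (1.1), even when they hold strictly.

The second is the theory of bang-bang problems with $\alpha=0$ and a well-posed state equation. There, Christof and G. Wachsmuth [6] found no-gap conditions with a surface integral over the zero set of the adjoint state; see also [14]. We use a surface term of the same form, with an abnormal multiplier in place of the adjoint state.

Our results are the following. In all of them, $d$ is of class $C^2$ in the state variable.

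- Every local solution that is not normal is bang-bang and satisfies $\mathcal B\ge0$, where $\mathcal B$ is an explicit second-order expression independent of $u_d$ and $\alpha$; see Theorem 4.1. Nothing is assumed about the inactive set, the dimension of the kernel, or the regularity of the switching set.
- For finite bounds and under the nonconcentration Assumption 5.1, strict positivity of $\mathcal B$ makes the pair a local solution for every $u_d$ and $\alpha$; see Theorem 5.2(b). Normality then fails for all $u_d$ outside a proper closed affine subspace.
- At normal pairs, necessary and sufficient second-order conditions of no-gap type hold without further assumptions; see Theorems 5.2(a) and 6.1(a).
- For $\omega=\Omega$ and bounds $q_m\pm\rho$ with $q_m$ fixed, all local solutions are normal for $\rho$ outside an $\mathcal H^{1/2}$-null set; see Theorem 7.1.

These statements contain the optimality conditions of [13]. They do not use the lower bound on $\partial_td$ or the Lipschitz continuity of $\partial_{tt}d$ assumed there.

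The arguments for normal pairs adapt known techniques. The new part concerns controls that switch. If $\mathcal B$ takes a negative value, a displacement of the switching set by order $t$ frees a margin of order $t^2$ in the control bounds. We spend this margin on smoothing the jump of the control, which lowers the Tikhonov term by order $t$.

## 2. Problem Setting and Auxiliary Results

Let $\Omega\subset\mathbb R^N$, $N\in\{2,3\}$, be a bounded connected Lipschitz domain, and let $\omega\subset\Omega$ be measurable with $|\omega|>0$. Let $u_d\in L^2(\Omega)$, $\alpha>0$, and $-\infty\le q_a<q_b\le\infty$. We write $(\cdot,\cdot)$ and $\|\cdot\|$ for the scalar product and norm of $L^2(\Omega)$, and add the subscript $\omega$ for $L^2(\omega)$. For finite bounds we put $q_m=(q_a+q_b)/2$ and $\rho=(q_b-q_a)/2$.

The first of the following assumptions is always in force.

**Assumption 2.1.** The function $d$ is measurable in $x$ and of class $C^1$ in $t$, and $d(\cdot,0)\in L^2(\Omega)$. For every $M$, the derivative $\partial_td$ is bounded on $\Omega\times[-M,M]$.

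**Assumption 2.2.** In addition, $d$ is of class $C^2$ in $t$, and $\partial_{tt}d$ is bounded on each set $\Omega\times[-M,M]$.

Null sets of points $x$ may be disregarded in both assumptions.

The separable Hilbert space $Y=\{u\in H_0^1(\Omega):\Delta u\in L^2(\Omega)\}$, normed by $\|\Delta u\|$, embeds compactly into $C(\overline\Omega)$ by the global Hölder estimate [10, Theorem 8.29]. By dominated convergence, $F(u)=-\Delta u+d(\cdot,u)$ is of class $C^1$ from $Y$ to $L^2(\Omega)$, and of class $C^2$ under Assumption 2.2. Set

$$W_{\rm ad}=\{(q,u)\in Q_{\rm ad}\times Y:F(u)=q\chi_\omega\}.$$

A *local solution* is a local minimizer of $J$ on $W_{\rm ad}$ in the topology of $L^2(\omega)\times Y$.

**Remark 2.3.** Suppose that $\partial_td$ is bounded below, as in [13]. By [13, Lemma 3.1], weak solutions of (1.1b) then lie in $Y$, and they are uniformly bounded when $(q,u)$ is bounded in $L^2\times L^2$. The state equation shows that convergence of admissible pairs in $L^2\times L^2$ implies convergence in $L^2\times Y$. Our local solutions are therefore those of [13].

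Fix $(\bar q,\bar u)\in W_{\rm ad}$ and put

$$A=-\Delta+\partial_td(\cdot,\bar u),\qquad K=\ker A.$$

Let $P$ be the $L^2$-orthogonal projection onto $K$. The operator $A$, with domain $Y$, is self-adjoint with compact resolvent. Hence $\dim K<\infty$ and $AY=K^\perp$. Interior regularity gives $K\subset C^1(\Omega)$.

For $v\in L^2(\Omega)$, define $Av\in Y^*$ by $w\mapsto(v,Aw)$. By duality, $Av=\mu$ is solvable exactly when $\mu\in Y^*$ vanishes on $K$, and

$$\|v\|\le C\|Av\|_{Y^*}+\|Pv\|. \tag{2.1}$$

By the compact embedding, weak-$*$ convergent sequences of measures on $\overline\Omega$ converge in the norm of $Y^*$.

Let $E(y)=F(\bar u+y)-F(\bar u)-Ay$. Under Assumption 2.2, Taylor's formula gives $|E(y)|\le Cy^2$ for small $y\in Y$. If $y_n\to0$ in $Y$ and $y_n/r_n\to v$ in $L^2$, dominated convergence gives

$$r_n^{-2}E(y_n)\to b(v):=\tfrac12\partial_{tt}d(\cdot,\bar u)v^2\quad\text{in }L^1(\Omega). \tag{2.2}$$

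The convergence holds in $L^2(\Omega)$ if $y_n/r_n\to v$ uniformly.

We use unique continuation in the following form; see [11, Theorem 2.4] and [13, Lemma 5.2].

**Lemma 2.4.** *An element of $K$ that vanishes on a set of positive measure is zero. In particular, $\xi\mapsto P(\xi\chi_\omega)$ is an isomorphism of $K$.*

The sets of *normal* and *abnormal multipliers* are

$$\Lambda=\{z\in Y: Az=\bar u-u_d,\ (\alpha\bar q+z,q-\bar q)_\omega\ge0\ \ \forall q\in Q_{\rm ad}\},$$

$$\mathcal N=\{\psi\in K:(\psi,q-\bar q)_\omega\ge0\ \ \forall q\in Q_{\rm ad}\}.$$

The pair is called *normal* if $\Lambda\ne\emptyset$. For $z\in\Lambda$ we have $\bar q=\operatorname{proj}_{[q_a,q_b]}(-z/\alpha)$, so the control of a normal pair is continuous.

**Lemma 2.5.** *Let $\psi\in\mathcal N\setminus\{0\}$. Then, almost everywhere in $\omega$, $\bar q=q_a$ where $\psi>0$ and $\bar q=q_b$ where $\psi<0$. In particular, $\bar q$ is bang-bang. If $\omega=\Omega$, then $\mathcal N=[0,\infty)\psi$.*

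*Proof.* The first assertion is the pointwise form of the variational inequality, and $\psi\ne0$ almost everywhere by Lemma 2.4.

Let $\omega=\Omega$ and $\psi'\in\mathcal N\setminus\{0\}$. Then $\psi\psi'\ge0$, so the two functions have the same zeros by the strong maximum principle. On a component of $\{\psi\ne0\}$, both are Dirichlet eigenfunctions of $A$ of one sign. They are therefore proportional there, and by Lemma 2.4 on all of $\Omega$. ∎

**Lemma 2.6.** *For every $(q,u)\in L^2(\omega)\times Y$ near $(\bar q,\bar u)$, there are $u'\in Y$ and $\xi\in K$ with*

$$F(u')=(q+\xi)\chi_\omega,\qquad Pu'=Pu,\qquad \|u'-u\|_Y+\|\xi\|_{L^\infty}\le C\|F(u)-q\chi_\omega\|.$$

*Proof.* Consider $\Phi(q,u,\xi)=(q,F(u)-(q+\xi)\chi_\omega,Pu)$, with values in $L^2(\omega)\times L^2(\Omega)\times K$. By Lemma 2.4, its derivative at $(\bar q,\bar u,0)$ is an isomorphism. Its local inverse is therefore Lipschitz continuous. Take $(q,u',\xi)=\Phi^{-1}(q,0,Pu)$ and compare this point with $(q,u,0)$. ∎

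We say that a control has *margin* $\delta$ if $q_a+\delta\le q\le q_b-\delta$ almost everywhere. Let $Q^\circ$ be the set of controls with some positive margin. It is convex and dense in $Q_{\rm ad}$. Define the convex cones

$$\mathcal R=\bigcup_{\lambda>0}\lambda(Q_{\rm ad}-\bar q),\qquad \mathcal R^\circ=\bigcup_{\lambda>0}\lambda(Q^\circ-\bar q).$$

**Lemma 2.7.** *The convex cone $G=\{P(k\chi_\omega):k\in\mathcal R^\circ\}$ is open in $K$. It contains every $\eta\in K$ with $(\psi,\eta)>0$ for all $\psi\in\mathcal N\setminus\{0\}$.*

*Proof.* If $k\in\mathcal R^\circ$, then $k+\xi|_\omega\in\mathcal R^\circ$ for small $\xi\in K$. Thus $G$ is open by Lemma 2.4. If $\eta\notin G$, separation gives $\psi\in K\setminus\{0\}$ with $(\psi,k)_\omega\ge0\ge(\psi,\eta)$ for all $k\in\mathcal R^\circ$. By density, $\psi\in\mathcal N$. ∎

Finally, write $J'(h,v)=\alpha(\bar q,h)_\omega+(\bar u-u_d,v)$. As in [13], the critical cone and the second variation are

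$$\mathcal C=\{(h,v)\in\overline{\mathcal R}\times Y:Av=h\chi_\omega,\ J'(h,v)=0\},$$

$$\mathcal Q_z(h,v)=\alpha\|h\|_\omega^2+\|v\|^2-\int_\Omega\partial_{tt}d(x,\bar u)\,z\,v^2\,dx.$$

## 3. Variations of bang-bang controls

This section introduces the expression $\mathcal B$ and two ways of varying a control that jumps.

If $\mathcal N\ne\{0\}$, fix any $\psi_0\in\mathcal N\setminus\{0\}$ and set

$$O=\{x\in\operatorname{int}\omega:|\psi_0(x)|+|\nabla\psi_0(x)|>0\},\qquad Z=\{x\in O:\psi_0(x)=0\}.$$

Thus $Z$ is the regular part of the switching set. It is a possibly empty $C^1$ hypersurface with normal $\nu=\nabla\psi_0/|\nabla\psi_0|$. Integrals over $Z$ refer to surface measure. If $\mathcal N=\{0\}$, put $Z=\emptyset$.

By Lemma 2.5, every $\psi\in\mathcal N$ satisfies $\psi\psi_0\ge0$ in $O$. Hence $\psi=0$ and $\partial_\nu\psi=|\nabla\psi|$ on $Z$. If $Z\ne\emptyset$, both bounds are finite and $\bar q$ jumps across $Z$, so $\Lambda=\emptyset$.

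We also need the weight $m(x)=\sup\{|w(x)|:\|w\|_Y\le1\}$, which is bounded and continuous.

**Definition 3.1.** The space $\mathcal D$ consists of all pairs of a measurable function $\zeta$ on $Z$ and a function $v\in L^2(\Omega)$ such that

$$\int_Z\big(m|\zeta|+|\nabla\psi|\zeta^2\big)<\infty\quad\forall\psi\in\mathcal N,\qquad (v,Aw)=\int_Z\zeta w\quad\forall w\in Y.$$

Under Assumption 2.2, set

$$\mathcal B_\psi(\zeta,v)=\frac1{q_b-q_a}\int_Z\partial_\nu\psi\,\zeta^2-\int_\Omega\partial_{tt}d(x,\bar u)\,\psi\,v^2\,dx,$$

$$\mathcal B(\zeta,v)=\max\{\mathcal B_\psi(\zeta,v):\psi\in\mathcal N,\ \|\psi\|=1\},$$

with $\max\emptyset=-\infty$.

If $Z=\emptyset$, the surface term is absent and $\mathcal D=\{0\}\times K$. If $\omega=\Omega$ and $\mathcal N\ne\{0\}$, then $\mathcal B$ is a single quadratic form by Lemma 2.5. None of these objects depends on $u_d$ or $\alpha$.

The first variation moves the switching set. Computations of this kind appear in [6, 14].

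**Lemma 3.2 (Displacement).** *Let the bounds be finite. Let $\psi\in C^1(O)$ have zero set $Z$ and satisfy $\partial_\nu\psi>0$ on $Z$. For $f\in C_c(O)$ and $t>0$, put*

$$H_t=2\rho\big(\chi_{\{0<\psi<tf\}}-\chi_{\{tf<\psi<0\}}\big),\qquad \zeta=\frac{2\rho f}{|\nabla\psi|}\Big|_Z.$$

*Then $\|H_t\|_{L^1}=O(t)$ as $t\downarrow0$, and*

$$\frac1t\int_O H_tg\,dx\to\int_Z\zeta g\qquad\text{for }g\in C(O), \tag{3.1}$$

$$\frac1{t^2}\int_O H_tg\,dx\to\frac1{4\rho}\int_Z\partial_\nu g\,\zeta^2\qquad\text{for }g\in C^1(O)\text{ with }g|_Z=0. \tag{3.2}$$

*Proof.* Compact sets disjoint from $Z$ do not contribute for small $t$. By a partition of unity, we may work in a $C^1$ chart $x\mapsto(x',\psi(x))$ with inverse $X(x',s)$. In this chart $dx=|\partial_N\psi|^{-1}dx'\,ds$, and surface measure on $Z$ is $|\nabla\psi||\partial_N\psi|^{-1}dx'$.

Substitute $s=t\theta$. The function $H_t(X(x',t\theta))$ vanishes for $|\theta|>\|f\|_{L^\infty}$. For almost every $\theta$, it tends to $2\rho\operatorname{sign}\theta$ if $\theta$ lies between $0$ and $f(X(x',0))$, and to zero otherwise. In the situation of (3.2), we also have $g(X(x',t\theta))/t\to\theta\,\partial_\nu g/|\nabla\psi|$. Dominated convergence proves the assertions. ∎

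The second variation smooths the jump. For $r>0$, let $W(r)$ be the admissible set for the bounds $q_m\pm r$, so that $W_{\rm ad}=W(\rho)$.

**Lemma 3.3 (Smoothing).** *Let the bounds be finite, and let $|\bar q-q_m|=\rho$ almost everywhere. Suppose that $\bar q$ is not almost everywhere constant on some ball $B$ with $\overline B\subset\operatorname{int}\omega$. For every neighborhood $V$ of $(\bar q,\bar u)$, there are a neighborhood $U\subset V$ and constants $\delta_0,\gamma>0$ with the following property.*

*If $\rho-\delta_0<r_1<r_2<\rho+\delta_0$ and $(q,u)\in W(r_1)\cap U$, then some $(\hat q,\hat u)\in W(r_2)\cap V$ satisfies*

$$J(\hat q,\hat u)\le J(q,u)+\frac\alpha2\int_\omega\big(r_1^2-(q-q_m)^2\big)dx-\gamma\sqrt{r_2-r_1}. \tag{3.3}$$

*Proof.* All constants below are uniform for $(q,u,r_1)$ near $(\bar q,\bar u,\rho)$.

*Step 1: Construction.* Choose $\phi\in C_c^\infty(\operatorname{int}\omega)$ with $0\le\phi\le1$ and $\phi=1$ near $\overline B$. Let $\eta\ge0$ be a radial mollifier supported in the unit ball, and let $\Gamma$ be the fundamental solution of $-\Delta$. By the mean value property, the integrable function $\kappa=\Gamma*\eta-\Gamma$ vanishes outside the unit ball. Its rescaling $\kappa_\varepsilon=\varepsilon^{2-N}\kappa(\cdot/\varepsilon)$ satisfies

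$$-\Delta(\kappa_\varepsilon*g)=\eta_\varepsilon*g-g,\qquad \|\kappa_\varepsilon\|_{L^1}=C\varepsilon^2.$$

Put $p=q-q_m$ and $w=\kappa_\varepsilon*(\phi p)$. For small $\varepsilon$, the function $w\in Y$ has compact support in $\operatorname{int}\omega$, and $\|w\|_{L^\infty}\le C\varepsilon^2$. Define

$$\hat p=p-\Delta w=(1-\phi)p+\eta_\varepsilon*(\phi p),$$

$$\hat u=u+w,\qquad \hat q=q_m+\hat p+d(\cdot,\hat u)-d(\cdot,u).$$

Then $F(\hat u)=\hat q\chi_\omega$. Since $\eta$ is even,

$$|\hat p|\le r_1(1-\phi+\eta_\varepsilon*\phi)\le r_1+C\varepsilon^2.$$

Thus $|\hat q-q_m|\le r_1+C_1\varepsilon^2$ for some $C_1>0$. We choose $\varepsilon=\sqrt{(r_2-r_1)/C_1}$, so that $(\hat q,\hat u)\in W(r_2)$. With $\bar p=\bar q-q_m$,

$$\|w\|_Y\le2\|p-\bar p\|_\omega+\|\eta_\varepsilon*(\phi\bar p)-\phi\bar p\|.$$

Hence $(\hat q,\hat u)\in V$ when $U$ and $\delta_0$ are small.

*Step 2: Decrease of the cost.* We have $\int_\omega\hat p=\int_\omega p$. Together with the bounds of Step 1, this gives

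$$J(\hat q,\hat u)-J(q,u)\le\frac\alpha2\int_\omega(r_1^2-p^2)\,dx-\frac\alpha2\int_B(r_1^2-\hat p^2)\,dx+C\varepsilon^2. \tag{3.4}$$

To estimate the integral over $B$, we use the Modica–Mortola device; cf. [12]. On $B$ we have $\hat p=\eta_\varepsilon*p$, so $|\hat p|\le r_1$ and $|\nabla\hat p|\le C/\varepsilon$. Let $g(s)=r_1^2s-s^3/3$. The Poincaré inequality yields

$$\inf_{\lambda\in\mathbb R}\|g(\hat p)-\lambda\|_{L^1(B)}\le C\|\nabla g(\hat p)\|_{L^1(B)}\le\frac C\varepsilon\int_B(r_1^2-\hat p^2)\,dx.$$

As $(q,r_1,\varepsilon)\to(\bar q,\rho,0)$, the function $g(\hat p)$ tends in $L^1(B)$ to the nonconstant function $\frac23\rho^2\bar p$. For small $U$ and $\delta_0$, the left-hand side is therefore bounded away from zero. The integral over $B$ in (3.4) is then at least $c\varepsilon$ with $c>0$. After decreasing $\delta_0$ to absorb $C\varepsilon^2$, we obtain (3.3). ∎

## 4. Optimality system

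The main result applies to an arbitrary local solution.

**Theorem 4.1.** *Let Assumptions 2.1 and 2.2 hold, and let $(\bar q,\bar u)$ be a local solution of (1.1). Then at least one of the following statements is true.*

*(i) There exists $\bar z\in H_0^1(\Omega)\cap C(\overline\Omega)$ with*

$$-\Delta\bar z+\partial_td(\cdot,\bar u)\bar z=\bar u-u_d,\qquad \bar q=\operatorname{proj}_{[q_a,q_b]}(-\bar z/\alpha)\ \text{ a.e. in }\omega.$$

*(ii) The cone $\mathcal N$ is nontrivial, $\bar q$ is bang-bang, and*

$$\mathcal B(\zeta,v)\ge0\qquad\text{for all }(\zeta,v)\in\mathcal D.$$

*If $\mathcal N=\{0\}$, then (i) holds under Assumption 2.1 alone, and $\Lambda$ is compact. If the inactive set has positive measure, then $\mathcal N=\{0\}$ and $\bar z$ is unique.*

We first treat directions that leave the switching set in place. The next lemma is a version of the classical second-order multiplier rule [2].

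**Lemma 4.2.** *Let Assumption 2.2 hold, and let $(\bar q,\bar u)$ be a local solution. Let $(h,v)\in\mathcal R\times Y$ satisfy*

$$Av=h\chi_\omega,\qquad J'(h,v)\le0,\qquad \mathcal B(0,v)<0.$$

*Then there exists $z\in\Lambda$ with $\mathcal Q_z(h,v)\ge0$. If $\mathcal N=\{0\}$, then $\Lambda\ne\emptyset$ even without Assumption 2.2.*

*Proof.* Put $b=b(v)$ and $\sigma=\frac12(\alpha\|h\|_\omega^2+\|v\|^2)$. By hypothesis, $(\psi,b)>0$ for all $\psi\in\mathcal N\setminus\{0\}$. Lemma 2.7 gives $Pb\in G$. Hence there are pairs $(k,w)\in\mathcal R^\circ\times Y$ with

$$Aw+b=k\chi_\omega. \tag{4.1}$$

Take any such pair, and write $k=\lambda(q^\circ-\bar q)$ with $q^\circ\in Q^\circ$. For small $t>0$, the control $q_t=\bar q+th+t^2k$ is a convex combination of admissible controls in which $q^\circ$ has weight $\lambda t^2$. It therefore has margin $ct^2$ for some $c>0$. By (2.2) and (4.1),

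$$\|F(\bar u+tv+t^2w)-q_t\chi_\omega\|=o(t^2).$$

Lemma 2.6 produces an admissible pair at distance $o(t^2)$ from $(q_t,\bar u+tv+t^2w)$. Local optimality and $J'(h,v)\le0$ imply

$$J'(k,w)+\sigma\ge0. \tag{4.2}$$

Any element of $K$ may be added to $w$. Thus (4.2) forces $\bar u-u_d\in K^\perp$, and we can choose $z_0\in Y$ with $Az_0=\bar u-u_d$. On $G$, consider the convex function

$$j(\eta)=\inf\{(\alpha\bar q+z_0,k)_\omega:k\in\mathcal R^\circ,\ P(k\chi_\omega)=\eta\}<\infty.$$

By (4.1) and (4.2), $j(Pb)\ge(z_0,b)-\sigma$. Since $G$ is open, $j$ is finite on $G$ and has a subgradient $-\xi\in K$ at $Pb$. With $z=z_0+\xi$, the subgradient inequality gives

$$(\alpha\bar q+z,k)_\omega\ge(z,b)-\sigma=-\tfrac12\mathcal Q_z(h,v)\qquad\forall k\in\mathcal R^\circ.$$

Scaling $k$ to infinity and using the density of $Q^\circ$ shows that $z\in\Lambda$. Scaling $k$ to zero shows that $\mathcal Q_z(h,v)\ge0$.

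If $\mathcal N=\{0\}$, the argument applies with $(h,v)=0$ and $b=0$, and it then uses only $F\in C^1$. ∎

*Proof of Theorem 4.1.*

*Step 1: The case $Z=\emptyset$.* If $\mathcal N=\{0\}$, Lemma 4.2 gives $\Lambda\ne\emptyset$. The set $\Lambda$ is closed, convex, and finite-dimensional, and its recession cone is $\mathcal N$. It is therefore compact.

If the inactive set has positive measure, then $\mathcal N=\{0\}$ by Lemma 2.5. Two elements of $\Lambda$ agree on the inactive set, so they coincide by Lemma 2.4.

Now suppose that $\mathcal N\ne\{0\}$ and that (ii) fails. Then

$$\mathcal B(\zeta,v)<0\quad\text{for some }(\zeta,v)\in\mathcal D. \tag{4.3}$$

If $Z=\emptyset$, then $v\in K$, and Lemma 4.2 applied to $(0,v)$ or $(0,-v)$ gives (i). It remains to show that (4.3) contradicts local optimality when $Z\ne\emptyset$.

*Step 2: Choice of the direction.* Let $K_0=\{\psi\in K:\psi|_Z=0\}$, which contains $\mathcal N$. Choose a basis $\varphi_1,\dots,\varphi_l$ of a complement of $K_0$ in $K$. The traces of these functions on $Z$ are linearly independent. Hence there are $\zeta_j\in C_c(Z)$ with $\int_Z\zeta_j\varphi_i=\delta_{ij}$.

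We claim that $\zeta$ may be taken in $C_c(Z)$. Choose finitely many $\psi^i\in\mathcal N$ that span the linear hull of $\mathcal N$. Approximate $\zeta$ by functions $\zeta^n\in C_c(Z)$, both in $L^1(Z)$ with weight $m$ and in $L^2(Z)$ with weight $\sum_i|\nabla\psi^i|$. Then

$$\int_Z\zeta^n\varphi_j\to\int_Z\zeta\varphi_j=(v,A\varphi_j)=0.$$

After subtracting $\sum_j(\int_Z\zeta^n\varphi_j)\zeta_j$, we may assume that $\zeta^n$ annihilates $K$. By (2.1), there are $v^n\to v$ in $L^2$ with $(\zeta^n,v^n)\in\mathcal D$. Since $\mathcal B_\psi$ is linear in $\psi$, we obtain $\mathcal B(\zeta^n,v^n)\to\mathcal B(\zeta,v)$. This proves the claim.

Since $\mathcal B$ is even, we may also assume that

$$(\bar u-u_d,v)+\alpha q_m\int_Z\zeta\le0. \tag{4.4}$$

Put $b=b(v)\in L^1(\Omega)$; below, $(b,\psi)$ denotes $\int_\Omega b\psi\,dx$. The linear functional $\psi\mapsto-\frac12\mathcal B_\psi(\zeta,v)$ on $K_0$ is positive on $\mathcal N\setminus\{0\}$. Extend it linearly to $K$. Lemma 2.7 then gives $k=\lambda(q^\circ-\bar q)$, with $\lambda>0$ and $q^\circ\in Q^\circ$, such that

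$$(k,\psi)_\omega=(b,\psi)-\frac1{4\rho}\int_Z\partial_\nu\psi\,\zeta^2\qquad\forall\psi\in K_0. \tag{4.5}$$

*Step 3: Construction of the controls.* For $\eta\in C_c(Z)$, extend $\eta|\nabla\psi_0|/(2\rho)$ to a function $f\in C_c(O)$. Denote by $H_t[\eta]$ the function of Lemma 3.2 for $\psi_0$ and $f$. By Lemma 2.5, $\bar q+H_t[\eta]\in Q_{\rm ad}$. For $\theta\in[0,1]$ and $\vartheta\in\mathbb R^l$, set

$$h_t=(1-\theta)H_t[\zeta]+t^2k+\sum_{j=1}^l\Big[\Big(\frac\theta{4l}+\vartheta_j\Big)H_t[\zeta_j]+\Big(\frac\theta{4l}-\vartheta_j\Big)H_t[-\zeta_j]\Big].$$

The sum is absent if $l=0$. We determine $\vartheta$ from the linear equations

$$(h_t,\varphi_i)_\omega=t^2(b,\varphi_i),\qquad i=1,\dots,l. \tag{4.6}$$

After division by $t$, (3.1) shows that they have the form $(2I+o(1))\vartheta=o(1)$, uniformly in $\theta$. For small $t$ they are thus solvable, with $|\vartheta|\le\varepsilon_t$, where $\varepsilon_t\to0$ does not depend on $\theta$.

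Choose $\theta=4l\varepsilon_t+2\lambda t^2$. All coefficients of the functions $H_t[\cdot]$ are then nonnegative. Together with the coefficient $\lambda t^2$ of $q^\circ-\bar q$, they sum to at most $1-\theta/2+\lambda t^2\le1$. Hence $\bar q+h_t$ has margin $2\delta t^2$ for some fixed $\delta>0$.

Since $\theta,\vartheta\to0$, Lemma 3.2 shows that $\|h_t\|_{L^1}=O(t)$ and that $h_t/t$ converges weak-$*$ to the measure with density $\zeta$ on $Z$. Also $\|h_t\|_\omega\to0$, because $|h_t|\le2\rho$. Finally, (3.2), (4.5), and (4.6) give

$$(h_t,\psi)_\omega=t^2(b,\psi)+o(t^2)\qquad\forall\psi\in K. \tag{4.7}$$

*Step 4: Construction of the states.* Apply Lemma 2.6 to $(\bar q+h_t,\bar u+tPv)$. We obtain $u_t=\bar u+y_t$ and $\xi_t\in K$ such that $y_t\to0$ in $Y$ and

$$Ay_t+E(y_t)=(h_t+\xi_t)\chi_\omega,\qquad Py_t=tPv. \tag{4.8}$$

Testing with $\psi\in K$ and using (4.7), we find

$$(\xi_t,\psi)_\omega=(E(y_t)-t^2b,\psi)+o(t^2). \tag{4.9}$$

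By Lemma 2.4, $\|\xi_t\|_{L^\infty}\le C(\|y_t\|^2+t^2)$. Now (2.1) and (4.8) give $\|y_t\|\le C(t+\|y_t\|^2)$, and hence $\|y_t\|=O(t)$.

Consequently $E(y_t)$ and $\xi_t$ are $O(t^2)$ in $L^1$, and $A(y_t/t)\to Av$ in $Y^*$. By (2.1), $y_t/t\to v$ in $L^2$. Inserting (2.2) into (4.9) yields $\|\xi_t\|_{L^\infty}=o(t^2)$. With $q_t=\bar q+h_t+\xi_t$, we conclude that

$$(q_t,u_t)\in W(\rho-\delta t^2)\quad\text{for small }t,\qquad (q_t,u_t)\to(\bar q,\bar u).$$

*Step 5: Contradiction.* Introduce

$$\tilde J(q,u)=J(q,u)+\frac\alpha2\int_\omega\big(\rho^2-(q-q_m)^2\big)dx=\frac12\|u-u_d\|^2+\alpha q_m\int_\omega q\,dx+\text{const}.$$

Since $\bar q$ is bang-bang, $\tilde J(\bar q,\bar u)=J(\bar q,\bar u)$. Steps 3 and 4 and inequality (4.4) give $\tilde J(q_t,u_t)\le J(\bar q,\bar u)+o(t)$.

The control $\bar q$ is nonconstant on every small ball centered on $Z$. Apply Lemma 3.3 with $r_1=\rho-\delta t^2$, $r_2=\rho$, and a neighborhood $V$ in which $(\bar q,\bar u)$ is optimal. For small $t$, it gives a pair in $W_{\rm ad}\cap V$ whose cost is at most

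$$\tilde J(q_t,u_t)-\gamma\sqrt\delta\,t<J(\bar q,\bar u).$$

This contradicts local optimality. ∎

## 5. Second-order sufficient optimality conditions

We now give a sufficient condition for each alternative of Theorem 4.1. For the second one, we must prevent variations from concentrating at the singular part of the switching set or at the boundary of $\omega$.

**Assumption 5.1.** Both bounds are finite, and $\mathcal N\ne\{0\}$. For every $\varepsilon>0$ there is a compact set $S\subset O$ with

$$\limsup_{t\downarrow0}\frac1t\int_{\{x\in\omega\setminus S:\ |\psi_0(x)|<t\,m(x)\}}m\,dx\le\varepsilon.$$

Remark 5.3 gives two geometric situations in which this integral condition holds.

**Theorem 5.2.** *Let Assumptions 2.1 and 2.2 hold, and let $(\bar q,\bar u)\in W_{\rm ad}$.*

*(a) Let $\Lambda\ne\emptyset$. Suppose that each $(h,v)\in\mathcal C\setminus\{0\}$ satisfies $\mathcal B(0,v)>0$ or $\mathcal Q_z(h,v)>0$ for some $z\in\Lambda$. Then there is $c>0$ such that*

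$$J(q,u)\ge J(\bar q,\bar u)+c\big(\|q-\bar q\|_\omega^2+\|u-\bar u\|_Y^2\big)$$

*for all $(q,u)\in W_{\rm ad}$ near $(\bar q,\bar u)$.*

*(b) Let Assumption 5.1 hold, and suppose that $\mathcal B>0$ on $\mathcal D\setminus\{0\}$. Then $(\bar q,\bar u)$ is an isolated point of $W_{\rm ad}$, and hence a local solution for all $u_d$ and $\alpha$. It is not normal if $Z\ne\emptyset$ or $\bar u-u_d\notin K^\perp$.*

*Proof.*

*Step 1: Proof of (a).* We follow the usual contradiction argument, as in [13, Theorem 6.4]. For $z\in\Lambda$, $\psi\in\mathcal N$, and $s\ge0$, we have

$$z+s\psi\in\Lambda,\qquad \mathcal Q_{z+s\psi}(h,v)=\mathcal Q_z(h,v)+s\mathcal B_\psi(0,v).$$

So every nonzero critical direction has $\mathcal Q_z(h,v)>0$ for some $z\in\Lambda$.

If growth fails, there are admissible pairs $(q_n,u_n)=(\bar q,\bar u)+r_n(h_n,v_n)$ with $r_n\downarrow0$,

$$\|h_n\|_\omega^2+\|v_n\|_Y^2=1,\qquad J(q_n,u_n)\le J(\bar q,\bar u)+r_n^2/n.$$

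Along a subsequence, $(h_n,v_n)\rightharpoonup(h,v)\in\overline{\mathcal R}\times Y$ and $v_n\to v$ uniformly. The state equation gives $Av_n-h_n\chi_\omega\to0$ in $L^2$. For every $z\in\Lambda$, testing it with $z$ and using (2.2) yields

$$J(q_n,u_n)-J(\bar q,\bar u)=r_n(\alpha\bar q+z,h_n)_\omega+\tfrac12r_n^2\mathcal Q_z(h_n,v_n)+o(r_n^2).$$

The first term on the right is nonnegative. It follows that $J'(h,v)=(\alpha\bar q+z,h)_\omega=0$ and $\limsup\mathcal Q_z(h_n,v_n)\le0$.

Thus $(h,v)\in\mathcal C$, and weak lower semicontinuity gives $\mathcal Q_z(h,v)\le0$ for all $z\in\Lambda$. Hence $(h,v)=0$. The bound on the upper limit then implies $h_n\to0$ in $L^2$. Therefore $Av_n\to0$ and $v_n\to0$ in $Y$, contrary to the normalization.

*Step 2: Compactness for (b).* Suppose that admissible pairs $(\bar q+h_n,\bar u+y_n)\ne(\bar q,\bar u)$ converge to $(\bar q,\bar u)$. The state determines the control, so $r_n=\|y_n\|>0$. We have $|h_n|\le2\rho$ and

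$$Ay_n+E(y_n)=h_n\chi_\omega. \tag{5.1}$$

Testing with $\psi\in\mathcal N$ gives

$$\int_\omega|\psi||h_n|\,dx=(\psi,h_n)_\omega=(\psi,E(y_n))=O(r_n^2). \tag{5.2}$$

For compact $S\subset O$, Lemma 3.2 implies $|S\cap\{|\psi_0|<r_n\}|=O(r_n)$. Together with (5.2), this shows that $h_n/r_n$ is bounded in $L^1(S)$.

Next, take $\varepsilon$ and $S$ as in Assumption 5.1. Split $\omega\setminus S$ according to whether $|\psi_0|<\varepsilon^{-1/2}r_nm$. Using the assumption on this part and (5.2) on its complement, we obtain

$$\limsup_{n\to\infty}\frac1{r_n}\int_{\omega\setminus S}m|h_n|\,dx\le C\sqrt\varepsilon, \tag{5.3}$$

with $C$ independent of $\varepsilon$.

A subsequence of $h_n/r_n$ therefore converges, against test functions in $C_c(O)$, to a Radon measure $\mu$ with $\int_Om\,d|\mu|<\infty$. After multiplication by a cutoff in $C_c(O)$, the convergence holds in $Y^*$. The remaining parts are small in $Y^*$ by (5.3) and the definition of $m$. Hence $h_n\chi_\omega/r_n\to\mu$ in $Y^*$.

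By (5.1) and (2.1), a further subsequence satisfies $y_n/r_n\to v$ in $L^2$, where $\|v\|=1$ and $Av=\mu$. By (2.2) and (5.2),

$$r_n^{-2}(\psi,h_n)_\omega\to\beta_\psi:=\int_\Omega\psi\,b(v)\,dx\qquad\forall\psi\in\mathcal N.$$

*Step 3: Identification of the limit.* Let $\psi=\psi'+\varepsilon\psi_0$ with $\psi'\in\mathcal N$ and $\varepsilon>0$. This function satisfies the hypotheses of Lemma 3.2. For $f\in C_c(O)$, let $H_t$ be the corresponding displacement.

We have $0\le h_n\le2\rho$ where $\psi>0$, and $-2\rho\le h_n\le0$ where $\psi<0$. Therefore

$$(r_nf-\psi)h_n\le(r_nf-\psi)H_{r_n}\quad\text{a.e. in }\omega.$$

Integrate, divide by $r_n^2$, and apply (3.1) and (3.2). This gives

$$\int_O f\,d\mu-\beta_\psi\le\rho\int_Z\frac{f^2}{|\nabla\psi|}.$$

Replacing $f$ by its real multiples, we deduce

$$\Big(\int_O f\,d\mu\Big)^2\le4\rho\beta_\psi\int_Z\frac{f^2}{|\nabla\psi|}.$$

By the Riesz representation theorem, $\mu$ is carried by $Z$ and has a surface density $\zeta$ with $\int_Z|\nabla\psi|\zeta^2\le4\rho\beta_\psi$. The density is determined by $\mu$, so it does not depend on $\psi$. Thus $(\zeta,v)\in\mathcal D$ and $\mathcal B_\psi(\zeta,v)\le0$.

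Letting $\varepsilon\downarrow0$ gives $\mathcal B_{\psi'}(\zeta,v)\le0$ for all $\psi'\in\mathcal N$. Since $v\ne0$, this contradicts the hypothesis, and the pair is isolated. Finally, a normal pair has a continuous control and satisfies $\bar u-u_d\in AY=K^\perp$. This proves the last assertion. ∎

**Remark 5.3.** The integral condition of Assumption 5.1 holds in the following two cases.

1. Suppose that $\overline\omega\subset\Omega$, that $\nabla\psi_0\ne0$ at the zeros of $\psi_0$ in $\overline\omega$, and that $\mathcal H^{N-1}(\{\psi_0=0\}\cap\partial\omega)=0$. The change of variables in Lemma 3.2 bounds the upper limit by $C\mathcal H^{N-1}(\{\psi_0=0\}\cap\overline{\omega\setminus S})$. This tends to zero as $S$ exhausts $\operatorname{int}\omega$.

2. Suppose that $\omega=\Omega$ is of class $C^2$ and that $O=\Omega$. Suppose also that $\psi_0=g\operatorname{dist}(\cdot,\partial\Omega)$ near $\partial\Omega$, where $g\in C^1(\overline\Omega)$ and zero is a regular value of $g|_{\partial\Omega}$. This allows the switching set to meet the boundary. Since $Y\subset H^2(\Omega)\subset C^{0,1/2}(\overline\Omega)$, we have $m\le C\operatorname{dist}^{1/2}$. Moreover, $|\{|g|<\tau,\ \operatorname{dist}<r\}|\le C\tau r$ for small $r$. Taking $\tau=Ctr^{-1/2}$, we see that the shell $\{r/2\le\operatorname{dist}<r\}$ contributes at most $Ctr$ to the integral. Summation over dyadic shells proves the condition.

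**Example 5.4.** Let $\omega=\Omega$ be the unit ball of $\mathbb R^3$, and let $q_a=-1$, $q_b=1$. For $s>0$, set

$$\psi(x)=\frac{\sin(2\pi|x|)}{|x|},\qquad \bar q=-\operatorname{sign}\psi,\qquad d(x,t)=\bar q(x)-4\pi^2t-\frac s2t^2+t^3.$$

This nonlinearity also satisfies the assumptions on $d$ in [13], and $(\bar q,0)$ is admissible. The Dirichlet eigenvalue $4\pi^2$ is simple, so $K=\mathbb R\psi$ and $\mathcal N=[0,\infty)\psi$. We have $Z=\{|x|=1/2\}$ and $\Lambda=\emptyset$, and Assumption 5.1 holds by Remark 5.3. The quadratic form is

$$\mathcal B^s_\psi(\zeta,v)=2\pi\int_Z\zeta^2+s\int_\Omega\psi v^2\,dx.$$

Note that

$$\int_\Omega\psi^3\,dx=4\pi\int_0^1\frac{\sin^3(2\pi r)}r\,dr>0.$$

Let $s^*$ be the supremum of all $s\ge0$ for which $\mathcal B^s_\psi\ge0$ on $\mathcal D$. The direction $\zeta=4\pi$, $v=\min(\psi,0)$ shows that $s^*<\infty$. By (2.1), $\|v-Pv\|^2\le C\int_Z\zeta^2$ on $\mathcal D$. Young's inequality and $\int\psi^3>0$ then give $\int\psi v^2\ge-C\int_Z\zeta^2$, so $s^*>0$.

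For $0<s<s^*$, the form is positive on $\mathcal D\setminus\{0\}$. Indeed, it is at least $2\pi(1-s/s^*)\int_Z\zeta^2$, and it is positive when $\zeta=0$ and $v\ne0$. Theorems 5.2 and 4.1 therefore give:

- for $0<s<s^*$, the pair is a local solution for every $u_d$ and $\alpha>0$;
- for $s>s^*$, it is a local solution for no $u_d$ and $\alpha>0$.

In contrast, the only linearized admissible directions in $L^2(\omega)\times Y$ are the multiples of $(0,\psi)$; see the proof of Theorem 6.1. On these directions, the second-order Fritz John condition holds strictly for every $s>0$.

## 6. Necessary second-order optimality conditions

The conditions of Theorem 5.2 become necessary when the strict inequalities are replaced by weak ones. Assumption 5.1 is not needed here.

**Theorem 6.1.** *Let Assumptions 2.1 and 2.2 hold, and let $(\bar q,\bar u)$ be a local solution.*

*(a) If $\Lambda\ne\emptyset$, then each $(h,v)\in\mathcal C$ satisfies $\mathcal B(0,v)\ge0$ or $\mathcal Q_z(h,v)\ge0$ for some $z\in\Lambda$. In particular, $\max_{z\in\Lambda}\mathcal Q_z\ge0$ on $\mathcal C$ when $\mathcal N=\{0\}$.*

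*(b) If $\Lambda=\emptyset$, then $\mathcal B\ge0$ on $\mathcal D$.*

*Proof.* Part (b) is contained in Theorem 4.1. For (a), let $(h,v)\in\mathcal C$.

Suppose first that $\mathcal N\ne\{0\}$. Then $\psi_0h\ge0$ almost everywhere, and $(\psi_0,h)_\omega=(\psi_0,Av)=0$. Hence $h=0$ by Lemma 2.4. If $\mathcal B(0,v)<0$, Lemma 4.2 supplies the required $z$.

Now let $\mathcal N=\{0\}$. We use the following property of box constraints [15, Example 4.21(1)]; see also [16, Section 2.2]: for every closed subspace $L\subset L^2(\omega)$ of finite codimension, $\mathcal R\cap L$ is dense in $\overline{\mathcal R}\cap L$.

Fix $z_0\in\Lambda$, and let $L$ consist of the functions orthogonal to $\alpha\bar q+z_0$ and to $K|_\omega$. Then $h\in L$, so there are $h_n\in\mathcal R\cap L$ with $h_n\to h$. Since $h_n\chi_\omega\in K^\perp$, there are $v_n\to v$ in $Y$ with $Av_n=h_n\chi_\omega$. Moreover,

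$$J'(h_n,v_n)=(\alpha\bar q+z_0,h_n)_\omega=0.$$

Lemma 4.2 gives $z_n\in\Lambda$ with $\mathcal Q_{z_n}(h_n,v_n)\ge0$. Since $\Lambda$ is compact, we can pass to the limit along a subsequence. ∎

## 7. Exceptional control bounds

Lemma 3.3 also limits the set of bounds for which abnormal local solutions occur. The idea of comparing optimal values at different constraint levels goes back to Clarke [7]. Here the square root in (3.3) gives an estimate in Hausdorff measure.

**Theorem 7.1.** *Let Assumptions 2.1 and 2.2 hold, let $\omega=\Omega$, and fix $u_d$, $\alpha$, and $q_m\in\mathbb R$. There is a set $\mathcal E\subset(0,\infty)$ with $\mathcal H^{1/2}(\mathcal E)=0$ such that, for the bounds $q_m\pm\rho$ with $\rho\notin\mathcal E$, every local solution has $\mathcal N=\{0\}$. Every such solution is therefore normal and satisfies $\max_{z\in\Lambda}\mathcal Q_z\ge0$ on $\mathcal C$.*

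*Proof.* By Lemma 2.5, a local solution with $\mathcal N\ne\{0\}$ has a bang-bang control. We treat nonconstant and constant controls separately.

*Step 1: Nonconstant controls.* Let $S_n$ be the set of triples $(\rho,q,u)$ such that $(q,u)\in W(\rho)$ has a nonconstant bang-bang control and minimizes $J$ over the pairs of $W(\rho)$ within distance $1/n$. Fix a triple in $S_n$. Since $\Omega$ is connected, its control is nonconstant on some interior ball. Apply Lemma 3.3, taking for $V$ the ball of radius $1/(2n)$. Any two triples of $S_n$ near the fixed one, with $\rho_1<\rho_2$, then satisfy

$$J(q_2,u_2)\le J(q_1,u_1)-\gamma\sqrt{\rho_2-\rho_1}.$$

Let $T$ be the closure of the set of half-widths of these nearby triples. Since $J$ is bounded on $V$, the sums $\sum_i\sqrt{\rho_{i+1}-\rho_i}$ over finite increasing sequences in $T$ are uniformly bounded.

It follows that $|T|=0$. Otherwise, for each $k$, we could choose $k+1$ points of $T$ with successive distances at least $|T|/k$, and the sums would be unbounded. It also follows that the lengths $\ell_i$ of the bounded gaps of $T$ satisfy $\sum_i\sqrt{\ell_i}<\infty$.

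As in [3], delete the first $k$ gaps from the convex hull of $T$. The remaining intervals $I$ cover $T$ and satisfy

$$\sum_I\sqrt{|I|}\le\sum_{i>k}\sqrt{\ell_i}\to0.$$

Thus $\mathcal H^{1/2}(T)=0$. By separability, countably many such neighborhoods cover each $S_n$.

*Step 2: Constant controls.* Let $\bar q\equiv\bar\beta\in\{q_m-\rho,q_m+\rho\}$ and $\psi\in\mathcal N\setminus\{0\}$. Then $\psi$ has one sign in $\Omega$. It is therefore a first eigenfunction of $A$, and $K=\mathbb R\psi$.

The map $(w,\beta)\mapsto Aw-\beta$ from $Y\times\mathbb R$ to $L^2(\Omega)$ is onto and has a one-dimensional kernel. By the implicit function theorem, the solutions of $F(u)=\beta$ near $(\bar u,\bar\beta)$ form a $C^2$ curve $(u(\tau),\beta(\tau))$. If $F'(u(\tau))$ has a nonzero kernel element of one sign, testing $F'(u(\tau))u'(\tau)=\beta'(\tau)$ with it gives $\beta'(\tau)=0$.

By separability, all constants in question are thus critical values of countably many $C^2$ functions of one variable. The critical values of such a function form an $\mathcal H^{1/2}$-null set [8, Theorem 3.4.3].

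Let $\mathcal E$ consist of the half-widths found in the two steps. The last assertion follows from Theorems 4.1 and 6.1. ∎
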